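# A derivative-free algorithm with condition-free complexity for polynomial and analytic symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a nonlinear system $F(x)=0$ with a symmetric, possibly indefinite Jacobian can be solved at a cost independent of both the dimension and the condition number. Let $\rho=\|F(x_0)\|$. Suppose that the level set $\{\|F\|<2\rho\}$ has diameter at most $D$, and that the Jacobian is nonsingular there with norm at most $M$. No lower bound on its singular values is assumed. We give a deterministic derivative-free algorithm that uses $M$ and $D$ and stores a fixed number of vectors. If $F$ is a polynomial map of degree $d$, the algorithm reaches $\|F(x)\|\le\varepsilon$ within $O\big((MD/\rho)^4(432MD/\varepsilon)^{4d-2}\big)$ evaluations. The same bound holds for analytic maps, with $d$ replaced by an explicit parameter of the holomorphic extension. Singular Jacobians are allowed if $F$ is one-to-one. For general $C^1$ maps, our bound also involves the least variation of $F$ along line segments. We show that no deterministic method has a guarantee of this kind if symmetry or invertibility is dropped, or if $D$ is replaced by the distance to the solution.

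**Keywords:** Nonlinear symmetric equations, Derivative-free method, Evaluation complexity, Ill-conditioning, Global convergence.

## 1. Introduction

We consider the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric. Optimality systems, saddle point problems and many discretized boundary value problems have this form. The Jacobian may be indefinite, and no splitting of the variables into convex and concave parts is given.

Li and Fukushima [1] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated by a difference of two values of $F$. This led to the norm descent BFGS method of Gu et al. [2], and to the low-storage conjugate gradient methods of Li and Wang [3], Xiao et al. [4], Zhou and Shen [5], and Liu and Feng [6]. The standard hypotheses in this literature are a bounded level set, a bound $\|J(x)\|\le M$, and uniform nonsingularity:

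$$\|J(x)v\|\ge m\|v\|\quad\text{for all }v\in\mathbb R^n.\tag{1.2}$$

Evaluation counts are more recent. Grapiglia and Chorobura [7] bounded the cost of derivative-free methods for finding stationary points of a merit function and for solving strongly monotone systems. The closest work to ours is that of Su, Zhang and Zhao [8]. Assuming both Jacobian bounds on all of $\mathbb R^n$, they solve (1.1) to accuracy $\varepsilon$ with $O((M/m)^2\log(\|F(x_0)\|/\varepsilon))$ evaluations, independently of $n$.

This bound becomes void as $m\to0$. Some classes have a second bound that does not involve $m$: the residual after $k$ evaluations is $O(M\|x_0-x^*\|/k)$, where $x^*$ is a solution. This holds for linear symmetric systems [9], and for convex-concave problems with a known splitting [10]. To our knowledge, nothing comparable is known for general nonsingular symmetric equations, even cubic ones. The Łojasiewicz inequality does not supply such a bound, because its constant depends on the map and the general estimates of its exponent deteriorate exponentially with $n$ [11]. Without an invertibility hypothesis, approximating critical points of polynomials is intractable unless P = NP [12], and smooth min-max problems require exponentially many queries [13].

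We show that, for polynomial and analytic maps, the diameter of the level set can take the place of $m$. Theorem 3.2 gives an evaluation bound that is polynomial in $1/\varepsilon$ and contains neither $m$ nor $n$. It follows from Theorem 3.1, which applies to $C^1$ maps and shows that the algorithm can be slow only if $F$ is almost constant on a straight segment.

In [1]–[6], symmetry serves to replace products with $J^T$. Here it does more. Theorem 4.1 shows that no deterministic method has such a bound for nonsymmetric cubic systems, even when products with $J$ and $J^T$ are supplied.

Our merit function is built from a Moreau envelope, as in [8], and is related to Fukushima's regularized gap function [14]. Varying the parameters of a gap function was used for monotone problems by Solodov and Tseng [15]. Lemma 3.1 rests on the classical Legendre transformation, which also appears in [8]. The role of straight segments recalls the work of Hartman and Nirenberg [16] on degenerate gradient maps. The new step is a cycle that first shortens the difference parameter, which decreases the merit function, and then restores it at almost no loss.

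Section 2 states the algorithm, Section 3 proves the complexity bounds, and Section 4 gives the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm, $F_k=F(x_k)$, $f=\frac12\|F\|^2$, $f_0=f(x_0)$ and $\rho=\|F_0\|>0$. Arithmetic is exact.

## 2. Algorithm

We first recall the approximation of [1]. Put

$$g(x,\lambda)=F(x+\lambda F(x))-F(x).\tag{2.1}$$

By symmetry, $g(x,\lambda)/\lambda\to\nabla f(x)$ as $\lambda\to0$. In [6], $\lambda$ is the previous step-size. Without (1.2), $\nabla f$ can be arbitrarily small far from the solution, so an accurate approximation of it is not enough. We instead keep $\lambda$ bounded away from zero and relate $g$ to another function.

After dividing $F$ and $\varepsilon$ by $M$, we may assume that $M=1$. Let $\varphi$ be a potential of $F$, so that $\nabla\varphi=F$. For $0<\lambda\le\frac18$, define

$$\psi_{x,\lambda}(h)=\varphi(x+h)-\varphi(x)-\frac{\|h\|^2}{2\lambda},\qquad E(x,\lambda)=\frac1\lambda\max_{\|h\|\le2\lambda\rho}\psi_{x,\lambda}(h).\tag{2.2}$$

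We shall see that $E$ is comparable to $f$ and decreases along $-g$. The algorithm evaluates neither $\varphi$ nor $E$. It compares points by the computable upper bound

$$U(x)=f(x)+20D\,\|g(x,\tfrac18)\|\tag{2.3}$$

for $E(x,\frac18)$, where $D$ bounds the diameter of the level set.

The inner loop slowly raises the difference parameter to $\frac18$ and then holds it there. Given a point $y_0$, a parameter $\lambda_0\in[\frac1{24},\frac1{12}]$ and an integer $N\ge1$, set $\theta=(1/\lambda_0-8)/N$ and compute

$$\frac1{\lambda_i}=\frac1{\lambda_0}-\theta\min\{i,N\},\qquad y_i=y_{i-1}-\tfrac14g(y_{i-1},\lambda_i),\qquad i=1,\dots,2N.\tag{2.4}$$

We call this a *sweep* from $(y_0,\lambda_0)$. Its output is a point with the least value of $U$ among $y_N,\dots,y_{2N-1}$. A sweep uses $4N$ evaluations of $F$.

**Algorithm 2.1:**

- **Step 0:** Choose $x_0$, $\varepsilon>0$ and the diameter bound $D$. Set $k=0$.
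- **Step 1:** If $\|F_k\|\le\varepsilon$, stop.
- **Step 2:** For $j=0,1,\dots$, maximize $\|g(x_k,t)\|$ over the grid $t=(1+i2^{-j})/24$, $0\le i\le2^j$, until the maximum is at least $2^{-j}\|F_k\|/24$. Let $\sigma_k$ be this maximum and $t_k$ a maximizer.
- **Step 3:** With $N=\lceil8000D^2/\sigma_k^2\rceil$, run two sweeps, from
$$\big(x_k-\tfrac14g(x_k,t_k),\ t_k\big)\qquad\text{and}\qquad\big(x_k+t_kF_k,\ \tfrac18-t_k\big).$$
- **Step 4:** Let $x_{k+1}$ be the output with the smaller value of $U$. Set $k:=k+1$ and go to Step 1.

**Remark 2.1.** The algorithm uses only values of $F$. It needs $O(n)$ storage and $O(n)$ operations per evaluation. It does not use the degree of $F$ or any information about the signs of the eigenvalues of $J$.

## 3. Global Convergence

Let $\Omega$ be the connected component of $\{x:\|F(x)\|<2\rho\}$ that contains $x_0$, and let

$$\Omega_1=\{x\in\Omega:\|F(x)\|\le\tfrac32\rho\}.$$

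**Assumption A**

(i) $\Omega$ has diameter at most $D$.

(ii) $J(x)$ is symmetric and $\|J(x)\|\le M$ for all $x\in\Omega$.

(iii) Either $J(x)$ is nonsingular for all $x\in\Omega$, or $F$ is $C^2$ and one-to-one on $\Omega$.

Assumption H of [6], with level set parameter $\eta=3f_0$, implies Assumption A. In Lemmas 3.1–3.6, Assumption A holds with $M=1$.

**Lemma 3.1.** *$F$ maps $\Omega$ homeomorphically onto the open ball of radius $2\rho$ about the origin. It has a potential $\varphi$ on $\Omega$, and*

$$|\varphi(a)-\varphi(b)-F(a)^T(a-b)|\le D\,\|F(a)-F(b)\|\qquad\text{for all }a,b\in\Omega.\tag{3.1}$$

**Proof.** The set $\Omega$ is bounded and $\|F\|=2\rho$ on its boundary, so $F$ is a proper map from $\Omega$ to the open ball. It is a local homeomorphism, by the inverse function theorem or by invariance of domain. It is therefore a covering map, and hence a homeomorphism. In particular, $\Omega$ is simply connected, and the symmetry of $J$ gives a potential.

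Suppose that $a\ne b$ and that the preimage in $\Omega$ of the segment $[F(b),F(a)]$ is a $C^1$ arc $z:[0,1]\to\Omega$ from $b$ to $a$. Integration by parts gives

$$\varphi(a)-\varphi(b)-F(a)^T(a-b)=\int_0^1(F(z)-F(a))^Tz'\,ds=-\int_0^1(z-b)^T(F\circ z)'\,ds.$$

Here $\|z-b\|\le D$, and $F\circ z$ traverses the segment monotonically. This yields (3.1). If $J$ is nonsingular, the preimage is always such an arc.

In the second case of (iii), let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $F(a)-F(b)$. Sard's theorem applies to the $C^2$ map $\Pi F$. Thus there are arbitrarily small vectors $v$ in this hyperplane for which $\Pi F(b)+v$ is a regular value. The preimage of $[F(b)+v,F(a)+v]$ is then a $C^1$ arc, so (3.1) holds for its endpoints. Now let $v\to0$ and use the continuity of $F^{-1}$. ∎

Fix $x\in\Omega_1$. Along a ray from $x$, the value $\|F\|$ grows at rate at most one until the ray leaves $\Omega$. Hence the open ball of radius $\rho/2$ about $x$ lies in $\Omega$, and in particular $\rho\le D$. On this ball $F$ is 1-Lipschitz and

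$$|\varphi(v)-\varphi(u)-F(u)^T(v-u)|\le\tfrac12\|v-u\|^2.\tag{3.2}$$

For $0<\lambda\le\frac18$, the map $h\mapsto\lambda F(x+h)$ is a contraction of the ball $\|h\|\le2\lambda\rho$. Its fixed point $h$ is a stationary point of the concave function $\psi_{x,\lambda}$, so it attains the maximum in (2.2). Write

$$p=F(x+h),\qquad\gamma=\gamma(x,\lambda)=p-F(x),\qquad\beta=\varphi(x+h)-\varphi(x)-p^Th.$$

Then $h=\lambda p$. Using Lemma 3.1, we obtain

$$E(x,\lambda)=\tfrac12\|p\|^2+\frac\beta\lambda,\qquad|\beta|\le D\|\gamma\|,\qquad\|\gamma\|\le\lambda\|p\|\le D.\tag{3.3}$$

The points $x+\lambda F(x)$ and $x+h$ differ by $\lambda\gamma$, so

$$\|g(x,\lambda)-\gamma\|\le\lambda\|\gamma\|.\tag{3.4}$$

**Lemma 3.2.** *Let $x\in\Omega_1$ and $0<\lambda\le\frac18$. Then*

$$\frac{f(x)}{1+\lambda}\le E(x,\lambda)\le\frac{f(x)}{1-\lambda}.\tag{3.5}$$

*If $y=x-\frac14g(x,\lambda)$ also lies in $\Omega_1$, then*

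$$E(y,\lambda)\le E(x,\lambda)-\frac{\|\gamma(x,\lambda)\|^2}{8\lambda}\le E(x,\lambda)-\|\gamma(x,\lambda)\|^2.\tag{3.6}$$

**Proof.** By (3.2), $\psi_{x,\lambda}(v)$ lies between the two quadratics $F(x)^Tv-\frac12(\lambda^{-1}\pm1)\|v\|^2$. Their maximizers have norm at most $2\lambda\rho$, and their maxima give (3.5).

Put $s=y-x$, so that $\|s\|\le\|F(x)\|/32$. For every $w$ with $\|h+w\|\le2\lambda\rho$, the point $y+h+w$ is within distance less than $\rho/2$ of $x$. Apply (3.2) at $x+h$ and at $x$, and use $h=\lambda p$. This gives

$$\psi_{y,\lambda}(h+w)\le\psi_{x,\lambda}(h)+\gamma^Ts+\tfrac12\|s\|^2+\tfrac12\|s+w\|^2-\frac{\|w\|^2}{2\lambda}.$$

Since $\|s+w\|^2\le\|s\|^2/(1-\lambda)+\|w\|^2/\lambda$, it follows that

$$\lambda E(y,\lambda)\le\lambda E(x,\lambda)+\gamma^Ts+\tfrac{15}{14}\|s\|^2.$$

By (3.4), $\gamma^Ts\le-\frac7{32}\|\gamma\|^2$ and $\|s\|\le\frac9{32}\|\gamma\|$. As $\frac7{32}-\frac{15}{14}(\frac9{32})^2>\frac18$, we obtain (3.6). ∎

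The next lemma is where (3.1) replaces uniform nonsingularity. It shows that $E$ hardly increases with $\lambda$ at points where the descent step gains little.

**Lemma 3.3.** *Let $x\in\Omega_1$, $0<\mu\le\lambda\le\frac18$ and $\theta=1/\mu-1/\lambda$. Then*

$$E(x,\lambda)\le E(x,\mu)+\theta D\|\gamma(x,\lambda)\|+\tfrac1{16}\theta^2D^2.\tag{3.7}$$

*Moreover,*

$$E(x,\tfrac18)\le U(x)\le E(x,\tfrac18)+40D\|\gamma(x,\tfrac18)\|.\tag{3.8}$$

**Proof.** Let $p,\gamma,\beta$ correspond to $(x,\lambda)$. By (3.2) at $x+\lambda p$,

$$\mu E(x,\mu)\ge\psi_{x,\mu}(\mu p)\ge\beta+\tfrac12\mu\|p\|^2-\tfrac12(\lambda-\mu)^2\|p\|^2.$$

Divide by $\mu$ and use $\lambda-\mu=\theta\lambda\mu$. Then

$$E(x,\lambda)-E(x,\mu)\le-\theta\beta+\tfrac12\theta^2\mu\lambda^2\|p\|^2,$$

and (3.3) gives (3.7).

For $\lambda=\frac18$, (3.3) also gives

$$|E(x,\tfrac18)-f(x)|\le8|\beta|+\|p\|\|\gamma\|+\tfrac12\|\gamma\|^2\le16.5\,D\|\gamma\|.$$

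By (3.4), $17.5\|\gamma\|\le20\|g(x,\frac18)\|\le22.5\|\gamma\|$. These estimates imply (3.8). ∎

We next show that splitting the parameter into two parts produces a decrease. The proof uses the dynamic programming property of the envelope (2.2).

**Lemma 3.4.** *Let $t\in[\frac1{24},\frac1{12}]$. Suppose that $x$, $y'=x-\frac14g(x,t)$ and $y''=x+tF(x)$ lie in $\Omega_1$. Then*

$$\min\{E(y',t),\,E(y'',\tfrac18-t)\}\le E(x,\tfrac18)-\tfrac12\|g(x,t)\|^2.$$

**Proof.** Let $h''$ attain the maximum that defines $E(y'',\frac18-t)$. The vector $tF(x)+h''$ has norm at most $\rho/4$. By convexity of $\|\cdot\|^2$,

$$8\|tF(x)+h''\|^2\le\frac{\|tF(x)\|^2}{t}+\frac{\|h''\|^2}{\frac18-t}.$$

Using this vector in (2.2), we get

$$\tfrac18E(x,\tfrac18)\ge\psi_{x,t}(tF(x))+(\tfrac18-t)E(y'',\tfrac18-t).$$

Put $\gamma=\gamma(x,t)$. The gradient of $\psi_{x,t}$ is $(1+1/t)$-Lipschitz and vanishes at $tF(x)+t\gamma$. Together with (3.6), this gives

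$$\psi_{x,t}(tF(x))\ge tE(x,t)-\tfrac12t(1+t)\|\gamma\|^2\ge tE(y',t)+\big(\tfrac18-\tfrac12t(1+t)\big)\|\gamma\|^2.$$

Since $t\le\frac1{12}$, it follows that

$$8t\,E(y',t)+(1-8t)E(y'',\tfrac18-t)\le E(x,\tfrac18)-\tfrac{23}{36}\|\gamma\|^2.$$

The left side is a convex combination. By (3.4), $\|\gamma\|\ge\frac{12}{13}\|g(x,t)\|$, and $\frac{23}{36}(\frac{12}{13})^2>\frac12$. ∎

**Lemma 3.5.** *Suppose that $y_0\in\Omega_1$ and $E(y_0,\lambda_0)+80D^2/N\le\frac53f_0$. Then all points $y_i$ of the sweep (2.4) lie in $\Omega_1$, and its output $y$ satisfies*

$$U(y)\le E(y_0,\lambda_0)+1720D^2/N.$$

**Proof.** Write $e_i=E(y_i,\lambda_i)$. Suppose that $y_{i-1}\in\Omega_1$ and $e_{i-1}\le\frac53f_0$. By (3.5), $f(y_{i-1})\le\frac{15}8f_0$. The next step has length at most $\|F(y_{i-1})\|/32$. Hence $y_i\in\Omega$ and $\|F(y_i)\|\le\frac{33}{32}\sqrt{15/8}\,\rho<\frac32\rho$, so $y_i\in\Omega_1$.

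For $i\le N$, put $\gamma=\gamma(y_{i-1},\lambda_i)$. From (3.6), (3.7) and $\theta\le16/N$,

$$e_i-e_{i-1}\le\theta D\|\gamma\|-\|\gamma\|^2+\tfrac1{16}\theta^2D^2\le\tfrac5{16}\theta^2D^2\le80D^2/N^2.$$

For $i>N$, (3.6) gives $e_i\le e_{i-1}$. By induction, the sweep stays in $\Omega_1$ and $e_N\le e_0+80D^2/N$.

Set $\zeta=1640D^2/N$, and suppose that $U(y_i)>e_N+\zeta$ for all $N\le i<2N$. For $i\ge N$, put

$$\gamma_i=\gamma(y_i,\tfrac18),\qquad v_i=\frac{e_N-e_i+\zeta}{1600D^2}>0.$$

For $N\le i<2N$, (3.8) and (3.3) give $v_i<\|\gamma_i\|/(40D)\le\frac1{40}$. Then (3.6) gives $v_{i+1}\ge v_i+v_i^2$, and so

$$\frac1{v_{i+1}}\le\frac1{v_i}-\frac1{1+v_i}\le\frac1{v_i}-\frac{40}{41}.$$

Since $1/v_N=40N/41$, summing yields $1/v_{2N}\le0$, a contradiction. Thus $U(y)\le e_N+\zeta$. ∎

For $\ell>0$, define

$$\omega(\ell)=\inf\{\operatorname{diam}F(I):\ I\subset\Omega_1\text{ is a line segment of length }\ell\},\tag{3.9}$$

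with $\inf\emptyset=\infty$. This function is nondecreasing. It is positive because $\Omega_1$ is compact and $F$ is one-to-one on $\Omega$.

**Lemma 3.6.** *Algorithm 2.1 is well defined, and its iterates lie in $\Omega_1$. Iteration $k$ uses at most $64010D^2/\sigma_k^2$ evaluations. With $E_k=E(x_k,\frac18)$,*

$$E_{k+1}\le E_k-\tfrac14\sigma_k^2,\qquad\sigma_k\ge\tfrac13\,\omega(\|F_k\|/24).\tag{3.10}$$

**Proof.** Assume inductively that $x_k\in\Omega_1$ and $E_k\le E_0$. By (3.5), $f(x_k)\le\frac97f_0$. Every $y$ with $\|y-x_k\|\le\|F_k\|/12$ therefore lies in $\Omega_1$ and satisfies

$$E(y,\lambda)\le\tfrac{12}{11}\big(\tfrac{13}{12}\big)^2\tfrac97f_0<1.65f_0\qquad\text{for }0<\lambda\le\tfrac1{12}.\tag{3.11}$$

Consider Step 2. Let $\sigma^*$ be the maximum of $\|g(x_k,t)\|$ over $[\frac1{24},\frac1{12}]$, and put $s_j=2^{-j}\|F_k\|/24$. The function $g(x_k,\cdot)$ is $\|F_k\|$-Lipschitz, so the maximum over grid $j$ is at least $\sigma^*-s_j/2$. Since $\sigma^*>0$, the search stops, and then $\sigma^*\le\frac32\sigma_k$. The image under $F$ of the segment $x_k+[\frac1{24},\frac1{12}]F_k$ has diameter at most $2\sigma^*\le3\sigma_k$. This proves the second inequality in (3.10).

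We have $\sigma_k\le\|F_k\|/12\le D$. If the search stops at $j\ge1$, its failure at $j-1$ gives $\sigma_k\le\sigma^*<3s_j$. In all cases, therefore, $2^j\le D/\sigma_k$. The grids are nested, so the iteration uses at most $2^j+1+8N\le64010D^2/\sigma_k^2$ evaluations.

Both starting points in Step 3 satisfy (3.11), and $80D^2/N\le\sigma_k^2/100<f_0/100$. Hence Lemma 3.5 applies to both sweeps. Combining it with (3.8) and Lemma 3.4, we find

$$E_{k+1}\le U(x_{k+1})\le E_k-\tfrac12\sigma_k^2+\tfrac{1720}{8000}\sigma_k^2\le E_k-\tfrac14\sigma_k^2.$$

This completes the induction. ∎

From now on $M$ is arbitrary. To bound $\omega$ from below, we use one of the following conditions.

**(P)** $F$ is a polynomial map of degree at most $d$, where $d\ge1$. Put $\nu=d$.

**(An)** For some $0<r\le D$, the restriction of $F$ to $\Omega$ extends holomorphically to $\{x+z:x\in\Omega,\ z\in\mathbb C^n,\ \|z\|<r\}$, with $\|F\|\le B$ there. Put $\nu=16^{D/r}\log_2(4B/\rho)$.

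In the second case $B\ge\rho$, so $\nu\ge1$ in both cases.

**Lemma 3.7.** *Let Assumption A and either (P) or (An) hold. Then*

$$\omega(\ell)\ge\rho\Big(\frac{\ell}{18D}\Big)^\nu\qquad\text{for all }\ell>0.$$

**Proof.** Let $x+[0,\ell]u\subset\Omega_1$, where $\|u\|=1$. The ray $x+tu$ first leaves $\Omega$ at some $t=s\in(\ell,D]$, and $\|F(x+su)\|=2\rho$. Hence there is a unit vector $e$ for which

$$P(t)=e^T(F(x+tu)-F(x))$$

satisfies $P(s)\ge\rho/2$. As $P(0)=0$, it suffices to bound $\max_{[0,\ell]}|P|$ from below.

Under (P), Chebyshev's inequality for the growth of a polynomial outside an interval gives $P(s)\le\frac12(4s/\ell)^d\max_{[0,\ell]}|P|$. This proves the claim.

Under (An), $H=P/(2B)$ is holomorphic in the complex $r$-neighborhood of $[0,s]$, and $|H|\le1$ there. For $0\le j\le\lfloor4s/r\rfloor$, let $a_j$ be the maximum of $|H|$ on the disc $|t-jr/4|\le r/4$. The three circles theorem, with radii $r/4$, $r/2$ and $r$, gives $a_{j+1}\le a_j^{1/2}$. The last disc contains $s$. Therefore

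$$a_0\ge\Big(\frac{\rho}{4B}\Big)^{2^{\lfloor4s/r\rfloor}}\ge2^{-\nu}.$$

Put $\ell'=\min\{\ell,r/6\}$, $w=2t/\ell'-1$ and $\Phi(t)=|w+\sqrt{w^2-1}|$, using the branch of modulus at least one. Then $\Phi=1$ on $[0,\ell']$, $\log\Phi$ is harmonic elsewhere, and $2|w|-1\le\Phi\le2|w|+1$. Consequently, $\Phi\le1.5r/\ell'$ for $|t|\le r/4$, and $\Phi\ge3.5r/\ell'$ for $|t|=r$.

Thus $|H|\Phi^{-\nu}$ is at least $(\ell'/(3r))^\nu$ somewhere in $|t|\le r/4$, while its upper limit on $|t|=r$ is strictly smaller. Its logarithm is subharmonic off $[0,\ell']$. By the maximum principle,

$$\max_{[0,\ell']}|H|\ge\Big(\frac{\ell'}{3r}\Big)^\nu\ge\Big(\frac{\ell}{18D}\Big)^\nu.$$

Since $2B\ge\rho$, the claim follows. ∎

**Theorem 3.1.** *Let Assumption A hold and let $0<\varepsilon<\rho$. Algorithm 2.1, applied to $F/M$ with tolerance $\varepsilon/M$, stops at a point with $\|F(x)\|\le\varepsilon$ after at most*

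$$1+5\cdot10^7M^2D^2\sum_{i\ge0:\ 2^i\varep<2\rho}\frac{(2^i\varepsilon)^2}{\omega\big(2^i\varepsilon/(24M)\big)^4}\tag{3.12}$$

*evaluations of $F$.*

**Proof.** Take $M=1$ first. Every iteration that is carried out has $\tau<\|F_k\|\le2\tau$ for some $\tau=2^i\varepsilon<2\rho$. Fix $\tau$, and let $K$ be the set of these iterations.

At the first index in $K$, (3.5) gives $E_k\le\frac{16}7\tau^2$. The sequence $E_k$ is nonnegative and decreasing, so (3.10) yields

$$\sum_{k\in K}\sigma_k^2\le\tfrac{64}7\tau^2.$$

By Lemma 3.6, these iterations together cost at most

$$64010D^2\sum_{k\in K}\frac{\sigma_k^2}{\sigma_k^4}\le64010D^2\cdot\frac{81}{\omega(\tau/24)^4}\cdot\frac{64}7\tau^2\le\frac{5\cdot10^7D^2\tau^2}{\omega(\tau/24)^4}.$$

Sum over $\tau$ and add the evaluation at $x_0$. For general $M$, replace $\varepsilon$, $\rho$ and $\omega$ by $\varepsilon/M$, $\rho/M$ and $\omega/M$. ∎

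**Theorem 3.2.** *Let Assumption A and either (P) or (An) hold, and let $0<\varepsilon<\rho$. Then Algorithm 2.1, scaled as in Theorem 3.1, finds a point with $\|F(x)\|\le\varepsilon$ after at most*

$$C\Big(\frac{MD}{\rho}\Big)^4\Big(\frac{432MD}{\varepsilon}\Big)^{4\nu-2}$$

*evaluations of $F$, where $C$ is an absolute constant.*

**Proof.** By Lemma 3.7, for $\tau=2^i\varepsilon$,

$$\frac{M^2D^2\tau^2}{\omega(\tau/(24M))^4}\le432^2\Big(\frac{MD}\rho\Big)^4\Big(\frac{432MD}{\tau}\Big)^{4\nu-2}.$$

Since $4\nu-2\ge2$, the sum of these bounds is at most $\frac43$ times the first. The additive 1 in (3.12) is absorbed because $\rho\le MD$. ∎

**Remark 3.1.** Consider $F(x)=Ax+(\chi(x_1),\dots,\chi(x_n))^T-b$, where $A$ is symmetric and $\chi$ is entire and real on the real line. The exponential and trigonometric test problems of [6] have this form. Under Assumption A, condition (An) holds with $r=D$ and with a bound $B$ that depends only on $\|A\|$, $\chi$, $\rho$, $D$ and the maximum norm of the initial point. In particular, $\nu$ has no explicit dependence on $n$.

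## 4. Worst-Case Problems

We now test the hypotheses of Theorem 3.2 on four explicit families. In this section, a *method* is any deterministic algorithm with the following oracle: a query $(x,v)$ returns $F(x)$, $J(x)v$ and $J(x)^Tv$. The initial point is the origin, and $T\ge2$ is an integer.

We say that subspaces $\{0\}=W_0\subset W_1\subset\dots\subset W_T$ of $\mathbb R^q$ form a *chain* for $F:\mathbb R^q\to\mathbb R^q$ if

$$F(x),\ J(x)v,\ J(x)^Tv\in W_{k+1}\qquad\text{whenever }x,v\in W_k,\ k<T.$$

A *rotated copy* of $F$ is a map

$$F_Q(x)=QF(Q^Tx)+(I-QQ^T)x$$

on $\mathbb R^{q+2T+1}$, where $Q$ has $q$ orthonormal columns. This operation preserves symmetry, nonsingularity, injectivity, polynomial degree and the norms of the solutions. If the whole set $\{\|F\|<2\rho\}$ has diameter at most $D$ and Jacobian bound $M\ge1$, then the copy has the bounds $D+4\rho$ and $M$.

The next lemma is the standard resisting oracle argument; see [17].

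**Lemma 4.1.** *Suppose that $F$ has a chain. For every method making at most $T$ queries, there is a rotated copy on which the output $x$ satisfies $\|F_Q(x)\|\ge\inf_{W_T}\|F\|$.*

**Proof.** Number the queries from zero. We construct the isometry $Q$ so that it is fixed on $W_k$ before query $k$. After receiving that query, extend $Q$ to $W_{k+1}$, choosing the new image directions orthogonal to all vectors submitted so far. After receiving the output, complete $Q$ by the same rule. At most $2T+1$ vectors are submitted, so the dimension suffices.

For query $k$, the vectors $Q^Tx$ and $Q^Tv$ lie in $W_k$. By the chain property, the answer depends only on the restriction of $Q$ to $W_{k+1}$. Thus all answers are consistent with the final $Q$. The output has $Q^Tx\in W_T$, and $\|F_Q(x)\|\ge\|F(Q^Tx)\|$. ∎

**Problem 4.1 (no symmetry).** Let $q=T+1$, and define the components of $F$ by

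$$F^1(x)=x_1+x_q^3-1,\qquad F^j(x)=\tfrac12x_j-x_{j-1},\quad2\le j\le q.$$

Here $\rho=1$. The vector $c=(1,1,\frac12,\dots,2^{2-q})^T$ satisfies $\|c\|^2\le\frac73$ and

$$c^TF(x)=x_q^3+2^{1-q}x_q-1.\tag{4.1}$$

If $J(x)v=0$, then (4.1) gives $v_q=0$, and the last $q-1$ equations give $v=0$. So $J$ is nonsingular everywhere.

If $\|F(x)\|<2$, then (4.1) gives $|x_q|<2$, and the last $q-1$ equations give $\|x\|\le\frac12\|x\|+4$. We may therefore take $D=16$ and $M=14$.

The spaces $W_k=\{x:x_j=0\text{ for }j>k\}$ form a chain, since $J(x)$ is bidiagonal when $x_q=0$. By (4.1), $\|F\|\ge\sqrt{3/7}>\rho/2$ on $W_T$.

**Problem 4.2 (bounded distance, large level set).** Use $2T$ blocks in $\mathbb R^2$, ordered as $w,v_1,u_1,\dots,u_{T-1},v_T$. Put $\delta=1/T$ and $b=(0,\pi/2)^T$. Let $F$ be the gradient of

$$w_1-\sin w_1\,(1-\cos w_2)+\delta w^Tv_1+\sum_{j=1}^{T-1}u_j^T(v_{j+1}-v_j)-\delta b^Tv_T.$$

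Then $\|J\|\le5$ everywhere and $1\le\rho\le1.28$. The map is entire, and (An) holds with $r=1$ and an absolute bound $B$.

The $v$-blocks of $F(x)$ determine $w$ and all $u_j$ affinely. The remaining blocks then determine all $v_j$. Thus $F$ has a globally Lipschitz inverse, and Assumption A holds with some $D$ depending on $T$. The solution is $w=b$, $u_j=\delta b$, $v_j=0$, and its norm is less than 2.

Let $W_k$ consist of the vectors whose first coordinates vanish outside the first $k$ blocks, and whose second coordinates vanish outside the last $k$ blocks. For $k\le T$, we have $w_2=0$ on $W_k$. There the function $w_1-\sin w_1(1-\cos w_2)$ has gradient $(1,0)^T$ and a diagonal Hessian. The other couplings join like coordinates in neighboring blocks, so these spaces form a chain.

On $W_T$, the first coordinate of $v_T$ is zero. Let $r_0$ and $r_j$ be the first coordinates of the $w$-block and the $u_j$-block of $F$. Then $r_0+\delta\sum_{j=1}^{T-1}r_j=1$, and hence

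$$\|F\|\ge\big(1+(T-1)\delta^2\big)^{-1/2}>0.89>\rho/2\qquad\text{on }W_T.$$

**Problem 4.3 (no invertibility).** Let

$$F(x)=(1+x_1^2-x_2^2,\ -2x_1x_2)^T.$$

The Jacobian is symmetric, the solutions are $(0,\pm1)^T$, and $\|F(x)\|=|1+(x_1+\mathrm ix_2)^2|$. We have $\rho=1$ and may take $D=M=4$. Taking $W_k$ to be the first coordinate axis for every $k\ge1$ gives a chain on which $\|F\|\ge\rho$.

**Problem 4.4 (dependence on the accuracy).** Let $q=T+1$ and $\varepsilon=1/(6q^3)$. Define the symmetric matrix $A$ by $z^TAz=\sum_{j<q}(z_j-z_{j+1})^2$. For $(s,z)\in\mathbb R\times\mathbb R^q$, put

$$F(s,z)=(s-1,\ G(z)),\qquad G(z)=Az+\|z\|^2z-2\varepsilon\sqrt q\,e_1,$$

where $e_1$ is the first coordinate vector. This cubic map is the gradient of a strictly convex function, so it is one-to-one. We have $1\le\rho\le1.01$. On the level set, the inequality $z^TG(z)\ge\|z\|^4-2\varepsilon\sqrt q\|z\|$ gives $\|z\|<2$. Thus Assumption A holds with $D=9$ and $M=16$.

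The spaces $W_k=\{(s,z):z_j=0\text{ for }j>k\}$, $k\ge1$, form a chain. Suppose that $z_q=0$ and $\|G(z)\|\le\varepsilon$, and put $a=(z^TAz)^{1/2}$. Then $|z_1|\le\sqrt q\,a$ and $\|z\|\le qa$. Therefore

$$a^2\le z^TG(z)+2\varepsilon\sqrt q\,z_1\le3\varepsilon qa,$$

so that $\|z\|\le3\varepsilon q^2$. The components of $Az$ sum to zero. Summing the components of $G(z)$ now gives

$$\|G(z)\|\ge2\varepsilon-\|z\|^3\ge\tfrac54\varepsilon,$$

a contradiction. Since $\|F\|$ attains its minimum on $W_T$, that minimum exceeds $\varepsilon$.

**Theorem 4.1.** *Let $T\ge2$, and fix a deterministic method that makes at most $T$ queries. Each of the following three classes contains a map, in dimension $O(T)$, on which the output has residual greater than $\rho/2$:*

*(a) cubic maps with nonsingular, possibly nonsymmetric Jacobian, with $\rho=1$, $M=14$ and $D=20$;*

*(b) maps satisfying Assumption A with $M=5$ and some finite $D$, and (An) with $r=1$ and an absolute bound $B$, for which $1\le\rho\le1.28$ and the solution is within distance 2 of the initial point;*

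*(c) quadratic maps that have a solution in $\Omega$ and satisfy Assumption A(i)–(ii) with $\rho=1$, $M=4$ and $D=8$.*

*Moreover, there is a cubic map satisfying Assumption A with $M=16$, $D=14$ and $1\le\rho\le1.01$ on which the output has residual greater than $1/(6(T+1)^3)$.*

**Proof.** Apply Lemma 4.1 to Problems 4.1–4.4. ∎

## 5. Conclusions

Under Assumption A, polynomial and analytic symmetric equations can be solved to residual $\varepsilon$ by a derivative-free method with $O(n)$ storage. For fixed $\nu$, the number of evaluations is polynomial in $MD/\varepsilon$ and depends on neither the dimension nor the least singular value of the Jacobian. For deterministic methods, symmetry, invertibility and the bound on the level set are each needed. The dependence on $1/\varepsilon$ cannot be made logarithmic, even for cubic maps.

Two questions remain open. First, we do not know the best exponent: for cubic maps under Assumption A, our results place it between $1/3$ and $10$. Second, for maps that are merely smooth, Theorem 3.1 still involves $\omega$, and we have not determined whether a bound in terms of $M$, $D$, $\rho$ and $\varepsilon$ alone exists. The constants have not been optimized, and the algorithm has not been tested numerically.
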